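# Max-norm Projection Squares the Degree Dependence of Nonparanormal Neighborhood Pursuit

Claude

*Autonomous unpublished manuscript*

## Abstract

Smooth-projected neighborhood pursuit replaces an indefinite rank correlation matrix by a nearest positive semidefinite matrix in a smoothed elementwise $\ell_\infty$-norm. We ask where this projection lands, and show that it can be systematically biased. We construct well-conditioned, irrepresentable models of degree $O(s)$ on which Gaussian neighborhood pursuit succeeds with $O(s\log d)$ samples. The projected method still fails at $n=s^2\log d$, for every minimizer and every regularization parameter, and this order is sharp. The proof evaluates the projection problem with its exact constant.

## 1 Introduction

We study the recovery of a conditional independence graph with $d$ nodes and degree of order $s$ from $n$ observations. For Gaussian data, neighborhood pursuit runs one lasso per node (Meinshausen and Bühlmann, 2006). Under an irrepresentable condition, and with coefficients of order $s^{-1/2}$, it needs $n\gtrsim s\log d$ (Wainwright, 2009). The corresponding guarantee for the graphical lasso asks for $n\gtrsim s^2\log d$ (Ravikumar et al., 2011).

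The nonparanormal model allows unknown monotone transformations of the coordinates (Liu et al., 2009). Its latent correlation matrix is estimated by the rank-based SKEPTIC (Liu et al., 2012), which may be indefinite. Zhao, Roeder and Liu (2012, 2014) restore convexity by projecting it onto the positive semidefinite cone in a smoothed max-norm. Max-norm projection also appears in Datta and Zou (2017) and Fan et al. (2018).

These analyses use only that the projection preserves the entrywise rate. The resulting lasso guarantees require $s^2\log d/n\to0$. This could be an artifact of the proofs. The unprojected SKEPTIC is accurate on sparse quadratic forms once $n\gg s\log d$ (Mitra and Zhang, 2014; Barber and Kolar, 2018), and nonconvex lasso estimators work at that scale (Loh and Wainwright, 2012). We know of no earlier lower bound for graph recovery by the projected method.

In this paper, we show that the quadratic dependence is real and that the projection causes it. The noise in the SKEPTIC is $\pi/3$ times that of a Gram matrix with unit diagonal, and removing this excess optimally leaves little freedom. Correlations below the noise level can, however, be moved at no cost in the objective. In our models every minimizer moves them in the same direction on average, and the lasso adds up these small changes.

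In addition, we compute the distance from the SKEPTIC to the cone. For independent coordinates in very high dimension it is $(\pi/3-1+o(1))\sqrt{2\log d/n}$.

Section 2 reviews the estimators. Section 3 analyzes the projection, Section 4 gives the consequences for graph recovery, and Section 5 concludes. Proofs are in the appendices.

## 2 Background

For a matrix $A$, let $\|A\|_{\max}$ and $|A|_1$ be the elementwise $\ell_\infty$ and $\ell_1$ norms. Let $\|A\|_2$, $\|A\|_F$, $\|A\|_*$ and $\|A\|_\infty$ be the spectral, Frobenius, nuclear and maximum row sum norms. A correlation matrix is *regular* if its spectrum lies in $[1/2,2]$. The letters $c,C$ denote positive absolute constants, and "w.h.p." means with probability tending to one. We set
$$a=\pi/3,\qquad \varphi=\sqrt{2\log d/n}.$$

Ranks are invariant under increasing transformations, so we may take the observations $X^1,\dots,X^n$ to be $N(0,\Sigma)$. Let $\widehat\tau$ be Kendall's tau matrix, with mean $\tau=\frac2\pi\arcsin\Sigma$. The SKEPTIC is $\widehat S=\sin(\frac\pi2\widehat\tau)$. These functions act entrywise.

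Define $U\in\mathbb R^{d\times n}$ by $U_{ji}=\sqrt3\,(2\Phi(X^i_j)-1)$. Its columns have covariance $\frac6\pi\arcsin(\Sigma/2)$, the *Spearman matrix* of $\Sigma$. This matrix and $\tau$ are convex combinations of Hadamard powers of $\Sigma$, so both are regular when $\Sigma$ is.

**Lemma 2.1** (Known bounds). *Let $\Sigma$ be regular, $d\to\infty$ and $\varphi\to0$.*

*(a) W.h.p., $\|\widehat S-\Sigma\|_{\max}\le C\varphi$ and $\|\widehat\tau-\tau\|_{\max}\le C\varphi$.*

*(b) W.h.p., $|\widehat S_{jk}-a(UU^T/n)_{jk}|\le C\varphi^2$ whenever $\Sigma_{jk}=0$.*

*(c) For fixed $j$ and $v$, $\ \mathbb P(|((\widehat\tau-\tau)v)_j|>t)\le2\exp\{-cnt^2/(\|v\|_2^2+t\|v\|_1)\}$.*

*(d) For fixed $I$ with $|I|\varphi^2\le1$, $\ \|(\widehat S-\Sigma)_{II}\|_2\le C\sqrt{|I|}\,\varphi$ with probability at least $1-2d^{-2}$.*

Part (a) is from Liu et al. (2012). Part (c) is Bernstein's inequality for U-statistics (Hoeffding, 1963), and (d) is Theorem 2.2 of Wegkamp and Zhao (2016). For (b), $\widehat\tau_{jk}-\frac23(UU^T/n)_{jk}$ is a degenerate U-statistic with bounded kernel, so it has tail $Ce^{-cnt}$ (Arcones and Giné, 1993). Bandeira et al. (2017) use the same linearization.

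The smoothed projection with parameter $\mu\ge0$ is any
$$\widetilde S\in\operatorname*{argmin}_{S\succeq0}\ \max_{|W|_1\le1}\Big\{\langle W,S-\widehat S\rangle-\frac\mu2\|W\|_F^2\Big\}.\tag{2.1}$$
At $\mu=0$ the optimal value is $t^*=\min_{S\succeq0}\|S-\widehat S\|_{\max}$. Neighborhood pursuit with input $S$ solves, for each node $j$,
$$\min_{\beta:\ \beta_j=0}\ (e_j-\beta)^TS(e_j-\beta)+\lambda\|\beta\|_1.\tag{2.2}$$
Let $\widehat I_j$ be the support of a solution $\widehat\beta^j$. The estimated graph joins each $j$ to all of $\widehat I_j$. We write $\beta^j$ for the population regression vector, $I_j$ for its support, and $J_j$ for the complement of $I_j\cup\{j\}$.

## 3 Locating the Projection

### 3.1 The Effect of Smoothing

We first show that smoothing adds only a matrix of small trace.

**Lemma 3.1.** *If $\Sigma$ is regular, every solution of (2.1) has the form $\widetilde S=\widehat S+B+N$, where*
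$$\|B\|_{\max}\le t^*,\qquad N\succeq0,\qquad \operatorname{tr}N\le2\mu\|\widehat S-\Sigma\|_{\max}.$$

In particular, $\|\widetilde S-\Sigma\|_{\max}\le4\|\widehat S-\Sigma\|_{\max}$ for all $\mu\le1$. This covers the choice $\mu=1$ in the experiments of Zhao et al. (2012), whose theory gives this rate only for $\mu=O(\varphi)$.

### 3.2 Distance to the Cone

**Assumption 1** (Block model). *$\Sigma=I_m\otimes\Sigma_0$ for a regular $b\times b$ matrix $\Sigma_0$, which may depend on $n$. As $n\to\infty$, $\log(nb)=o(\log d)$ and $\log d\le n^{1/5}$.*

Let $R_0$ be the Spearman matrix of $\Sigma_0$. For a $d\times d$ matrix $S$, let $\overline S$ be the average of its $m$ diagonal blocks. For $F\in[0,1]$, put
$$\kappa(F)=\sqrt{a^2-2aF^2+1}\in[a-1,2).$$
Note that $a-1>1/50$.

**Theorem 3.2.** *Under Assumption 1, let $\Gamma=LR_0L^T$ be regular, with $\|\Gamma-\Sigma_0\|_{\max}\le\varphi/50$. If every diagonal entry of $LR_0$ is at least $F\ge0$, then $t^*\le(\kappa(F)+o_P(1))\varphi$.*

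The next theorem gives the converse and locates all near-minimizers.

**Theorem 3.3.** *Under Assumption 1, let $L\succ0$ be symmetric and let $\Gamma=LR_0L$ be regular. Suppose that $LR_0$ has constant diagonal $F$ and that $Z=aFL^{-1}-I\succeq I/50$. Put $\kappa=\kappa(F)$. Then, uniformly over $S\succeq0$ with $t=\|S-\widehat S\|_{\max}\le2\varphi$,*
$$\frac1{800}\Big(\frac{\|\overline S-\Gamma\|_*}{b}\Big)^2\le\kappa\Big(\frac t\varphi-\kappa\Big)+\frac{\langle Z,\overline S-\Gamma\rangle}{b}+o_P(1).\tag{3.1}$$

Here $L$ is the optimal transport map from $N(0,R_0)$ to $N(0,\Gamma)$ (Olkin and Pukelsheim, 1982). If $Z$ is sparse and $\Gamma$ agrees with $\Sigma_0$ on its support, the inner product in (3.1) is negligible. Near-minimizers then concentrate at $\Gamma$, which need not equal $\Sigma_0$. Taking $b=L=1$ in both theorems gives the following.

**Corollary 3.4.** *If $\Sigma=I$ and $\log n\ll\log d\le n^{1/5}$, then $t^*/\varphi\to\pi/3-1$ in probability.*

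## 4 Statistical Properties

We begin with a classical weighing matrix from finite geometry. Let $q$ be an odd prime, $s=q^2$ and $h=(q^3-1)/2$. Choose one representative of each pair $\pm x$ in $\mathbb F_q^3\setminus\{0\}$. Set $H_{xy}=\pm1/q$ if $x\cdot y=\pm1$, and $H_{xy}=0$ otherwise.

Each row of $H$ has $s$ nonzero entries. Distinct proportional representatives give rows with disjoint supports. Independent ones give rows that overlap in $2q$ places, half with equal signs. Hence $H$ is symmetric and $H^2=I_h$.

For $D\subseteq\{1,2,3\}$, let $H_D$ be the threefold Kronecker product with $H$ in the positions in $D$ and $I_h$ elsewhere. We use nine *layers* of $h^3$ nodes, with labels
$$D_1,\dots,D_9=\{1\},\ \{1,2\},\ \{2\},\ \{2,3\},\ \{3\},\ \{1,3\},\ \emptyset,\ \emptyset,\ \{1\}.$$
For a matrix $K$ indexed by layers, let $[K]$ have blocks $K_{\ell\ell'}H_{D_\ell}H_{D_{\ell'}}$. It is obtained from $K\otimes I$ by a fixed orthogonal conjugation, so this lift respects products, inverses and spectra.

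Let $A$ be the adjacency matrix of the 6-cycle. Take $K$ to be the correlation matrix of standard Gaussian variables $\zeta_1,\dots,\zeta_9$ defined as follows:

- $(\zeta_1,\dots,\zeta_6)$ has correlation matrix $K^\circ\propto(I-\rho A)^{-1}$.
- $\zeta_7$ is $\gamma\zeta_1$ plus independent noise.
- $(\zeta_8,\zeta_9)$ has correlation $\omega$ and is independent of the rest.

The small absolute constants $\rho>\gamma>\omega>0$ are chosen in this order in Appendix B. Our model is
$$\Sigma=I_m\otimes[K],\qquad q\to\infty,\qquad \log s\ll\log d\le s^{1/5}.\tag{4.1}$$

**Lemma 4.1.** *In (4.1), $\Sigma$ is regular, $s\le|I_j|\le3s$, and all nonzero regression coefficients have order $s^{-1/2}$. For every $j$,*
$$\|\Sigma_{J_jI_j}\Sigma_{I_jI_j}^{-1}\|_\infty\le\tfrac13,\qquad\|\Sigma_{I_jI_j}^{-1}\|_\infty\le\tfrac43,\qquad\Sigma_{I_jI_j}\succeq\tfrac34I.$$

Thus the irrepresentable condition of Zhao et al. (2012) holds with fixed constants.

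The nonzero correlations between layers 1 and 3 have size $K_{13}/s$. We measure them by
$$\vartheta(S)=h^{-3}\langle H_{\{1,2\}},\overline S_{13}\rangle,\qquad\text{so that }\vartheta(\Sigma)=K_{13}.$$
This is an average of bilinear forms in the $s$-sparse unit vectors $H_{\{1\}}e_x$ and $H_{\{2\}}e_x$. By Lemma 2.1(d), $\vartheta(\widehat S)-K_{13}\to0$ in probability when $n\gg s\log d$. The projection loses this property.

**Theorem 4.2** (Bias). *There is a constant $\sigma>0$ with the following property. In (4.1), if $s\log d\ll n\le s^2\log d$, then w.h.p. every solution of (2.1), for every $\mu\in[0,1]$, satisfies $\vartheta(\widetilde S)\le K_{13}-\sigma$.*

We can now state the main result.

**Theorem 4.3** (Graph recovery). *Consider (4.1), and let $\lambda_0$ be half the smallest modulus of a nonzero regression coefficient. There is a constant $C_0$ such that each of the following holds w.h.p.*

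*(i) If $n\ge C_0s\log d$, then (2.2) with the Gaussian sample covariance and $\lambda=\lambda_0$ recovers every neighborhood.*

*(ii) If $n\ge C_0s^{3/2}\log d$, then for every $j$, (2.2) with the unprojected $\widehat S$ and $\lambda=\lambda_0$ has a strict local minimizer with support $I_j$.*

*(iii) If $C_0s^{3/2}\log d\le n\le s^2\log d$, then smooth-projected neighborhood pursuit returns a wrong graph. This holds simultaneously for all $\mu\in[0,1]$, all $\lambda\ge0$, and all solutions of (2.1) and (2.2).*

*(iv) If $n\ge C_0s^2\log d$, then smooth-projected neighborhood pursuit with $\lambda=\lambda_0$ and any $\mu\in[0,1]$ recovers every neighborhood.*

Parts (iii) and (iv) show that the sample complexity on this family has exact order $s^2\log d$. Corollary 4.3 of Zhao et al. (2012) would ask for $n\gg s^3\log d$ here. Part (i) is the known Gaussian benchmark. By (ii), throughout the range in (iii) the nonconvex problem has a correct local solution, while the convexified problem gives a wrong graph.

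## 5 Conclusion

A nearest positive semidefinite matrix can keep the entrywise rate and still raise the sample size for graph recovery from $s\log d$ to $s^2\log d$. The result is asymptotic. The dimension is superpolynomial in $n$ and the constant $\sigma$ is very small, so we make no claim about moderate problem sizes. The proofs also cover approximate projections $S\succeq0$ with $\|S-\widehat S\|_{\max}\le t^*+\gamma\varphi$. They do not cover cruder repairs or a separate $\lambda$ for each node.

## Appendix A: Proofs for Section 3

In A.2–A.4 we put $V=(I_m\otimes L)U$ and $\kappa=\kappa(F)$. Regularity gives $\|L\|_2,\|L^{-1}\|_2\le2$. The columns of $U$ and $V$ are centered Lipschitz functions of standard Gaussian vectors, so they are sub-Gaussian with an absolute constant. Their coordinates have unit variance, and $\mathbb EU_{ji}V_{ji}$ is a diagonal entry of $LR_0$. Fixed powers of $n$, $b$ and $\log d$ are $d^{o(1)}$.

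### A.1 Proof of Lemma 3.1

Let $\mu>0$, and let $W$ be the gradient of the objective at $\widetilde S$. By Lemma 3.1 of Zhao et al. (2012), $N=\mu W$ is the soft thresholding of $\widetilde S-\widehat S$ at some level $t\ge0$. Moreover $|W|_1\le1$, with equality if $t>0$. Thus $B=\widetilde S-\widehat S-N$ has $\|B\|_{\max}\le t$.

Optimality on the cone gives $W\succeq0$ and $\langle W,\widetilde S\rangle=0$. So for every $S\succeq0$,
$$t\le\langle W,\widetilde S-\widehat S\rangle=-\langle W,\widehat S\rangle\le\|S-\widehat S\|_{\max}-\langle W,S\rangle.$$
An exact projection $S$ gives $t\le t^*$, and $S=\Sigma$ gives $\operatorname{tr}W\le2\|\widehat S-\Sigma\|_{\max}$. ∎

### A.2 Proof of Theorem 3.2

Fix $\delta\in(0,1)$ and write $\boldsymbol\Gamma=I_m\otimes\Gamma$. Call an entry *exceptional* if $|\widehat S-VV^T/n|$ exceeds $(\kappa+3\delta)\varphi$ there. We claim that w.h.p. each row has $O_\delta(1)$ exceptional entries.

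The claim suffices. W.h.p. the matrices $\widehat S$, $VV^T/n$ and $\boldsymbol\Gamma$ are entrywise within $C\varphi$ of each other. Start from $(1-\delta)VV^T/n+\delta\boldsymbol\Gamma\succeq\delta I/2$, and replace its entries in the exceptional positions by those of $\widehat S$. The change has spectral norm $O_\delta(\varphi)$, so the result is positive semidefinite. Hence $t^*\le(\kappa+C\delta)\varphi$.

*Entries within one block.* Suppose that $k$ given entries in a row of $\widehat S-\Sigma$ exceed $\delta\varphi$ in modulus. Then a signed sum of the same entries of $\widehat\tau-\tau$ exceeds $2k\delta\varphi/\pi$. For fixed $k$ and fixed signs, Lemma 2.1(c) bounds the probability by $2d^{-ck\delta^2}$. Bernstein's inequality gives the same bound for $VV^T/n-\boldsymbol\Gamma$.

There are at most $d^2(2b)^k$ choices of a row, a block of columns, $k$ positions in that block, and signs. For a large constant $k=k(\delta)$, therefore, w.h.p. none of these events occurs. An entry where both errors are at most $\delta\varphi$ is not exceptional, because $1/50<\kappa$. So each block contributes at most $2k$ exceptional entries to each row.

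*Number of blocks.* Condition on the block containing $j$. W.h.p., for all $j$, we have $\max_i|V_{ji}|\le C\sqrt{\log d}$, and the empirical second moments of $(U_{ji},V_{ji})_{i\le n}$ are within $C\varphi$ of their means.

For $l$ in another block, the variables $\xi_i=aU_{ji}U_{li}-V_{ji}V_{li}$ are then independent and centered. Their sub-Gaussian norms are at most $C\sqrt{\log d}$, and their average variance is at most $\kappa^2+o(1)$. Since $\varphi(\log d)^{3/2}\to0$, for $\theta=O(\varphi)$ we get
$$\log\mathbb Ee^{\theta\sum_i\xi_i}\le n\theta^2(\kappa^2/2+o(1)).$$
Chernoff's bound yields
$$\mathbb P\Big(\Big|\frac1n\sum_i\xi_i\Big|>(\kappa+2\delta)\varphi\Big)\le d^{-(1+2\delta/\kappa)^2+o(1)}\le d^{-1-\delta}.$$
The other blocks are independent, so $k'$ or more of them contain such an $l$ with probability at most $d^{-k'\delta}$. Take $k'=\lceil2/\delta\rceil$, sum over $j$, and apply Lemma 2.1(b). ∎

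### A.3 A Test Matrix with Small $\ell_1$-norm

Kelner et al. (2024) bound the elementwise $\ell_1$-norm of a random rank-$n$ projection by $O(d\sqrt{n\log d})$ to build a feasible point of a semidefinite program. We need order $d\sqrt{n/\log d}$, with the sharp constant, so we concentrate the weight on the largest inner products. That such weights can preserve the leading spectrum is familiar from random geometric graphs (Liu et al., 2023).

**Lemma A.1.** *In the setting of Theorem 3.3, let $G=(aUU^T-VV^T)/d$. There is a matrix $G'$ with $\|G-G'\|_2=o_P(1)$ and $|G'|_1\le(\kappa+o_P(1))\,d/\varphi$.*

*Proof.* Fix $\delta\in(0,1)$ and put $\theta=(1-\delta)\varphi/\kappa$. It suffices to obtain $|G'|_1\le(1+o_P(1))d/\theta$ and then let $\delta\to0$ slowly.

Let $x,y$ be independent copies of the data of one block. Let $u_i(x),v_i(x)\in\mathbb R^b$ be the corresponding parts of the $i$th columns of $U,V$. Define $b\times b$ kernels
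$$\xi_i=a\,u_i(x)u_i(y)^T-v_i(x)v_i(y)^T,\qquad g=\sum_i\xi_i,$$
$$f=\frac{\prod_i(1+\theta\xi_i)-\prod_i(1-\theta\xi_i)}{2\theta},\qquad r=f-g,$$
where all operations in $f$ are entrywise. The blocks of $G$ are $g(x_\alpha,x_\beta)/d$. Each entry of $\xi_i$ has mean zero, variance $\kappa^2$ and bounded fourth moment.

*Moments.* For real $z$, we have $|1+z|\le1+z+2z^4$ and
$$|1+z|^{1+\delta}\le1+(1+\delta)z+\tfrac12\delta(1+\delta)z^2+C|z|^3.$$
Also $n\theta^4\to0$ and $n\theta^2\kappa^2/2=(1-\delta)^2\log d$. Multiplying over $i$ gives
$$\mathbb E|f|_1\le(1+o(1))\,b^2/\theta,\qquad\mathbb E\|r\|_F\le d^{o(1)},\qquad\mathbb E\|r\|_F^{1+\delta}\le d^{\delta-\delta^2+o(1)}.\tag{A.1}$$

*Operator norm.* Let $T_r$ be the integral operator with kernel $r$ on square-integrable $\mathbb R^b$-valued functions. We have $r=\sum_{\mathcal S}\theta^{|\mathcal S|-1}\prod_{i\in\mathcal S}\xi_i$, summed over sets of odd size $k\ge3$.

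Fix $k$ and a choice of $u$ or $v$ in each of the $k$ factors. As $\mathcal S$ varies, the resulting entrywise products are orthogonal functions of $x$ with squared norm $b$. Therefore
$$\|T_r\|\le b\sum_{k\ge3}\theta^{k-1}(a+1)^k=o(b).$$

*Truncation.* Put $Q=d^{\delta^2/4}$ and $M=d^{1-\delta/2}$. Call $x$ *good* if $\mathbb E_y\|r\|_F\le Q$ and $\mathbb E_y\|r\|_F^{1+\delta}\le d^{\delta-3\delta^2/4}$. Note that $r(y,x)=r(x,y)^T$. Let $e=r$ when $x,y$ are good and $\|r\|_F\le M$, and let $e=0$ otherwise.

By (A.1) and Markov's inequality, $\mathbb P(e\ne r)\le d^{-\delta^2/4+o(1)}$. For good $x$, we have $\mathbb E_y\|r\|_F\mathbf 1\{\|r\|_F>M\}\le d^{-\delta^2/4}$. Restricting to good points does not increase the operator norm, so Schur's test gives $\|T_e\|\le\|T_r\|+d^{-\delta^2/4}=o(b)$.

Let $G'$ have blocks $(g+e)(x_\alpha,x_\beta)/d$ for $\alpha\ne\beta$, and zero diagonal blocks. The kernel $g+e$ equals $f$ or $g$, so Cauchy–Schwarz gives $\mathbb E|g+e|_1\le(1+o(1))b^2/\theta$. Also $\mathbb E|g+e|_1^2\le d^{o(1)}MQ=o(m)$. The variance bound for U-statistics now gives $|G'|_1\le(1+o_P(1))d/\theta$.

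*Approximation.* The diagonal blocks of $G$ have total squared Frobenius norm of mean $d^{-1+o(1)}$. It remains to prove $\mathbb E\|E\|_2=o(d)$, where $E$ has off-diagonal blocks $e(x_\alpha,x_\beta)$ and zero diagonal blocks. Averaging over bipartitions of the blocks gives $\mathbb E\|E\|_2\le4\,\mathbb E\|E'\|_2$. Here $E'=(e(x_\alpha,y_\beta))_{\alpha,\beta\le m}$ uses an independent sample $(y_\beta)$.

For independent operators $\psi_1,\dots,\psi_m$ from $\mathbb R^b$ to a Hilbert space,
$$\mathbb E\Big\|\sum\psi_\alpha\psi_\alpha^*\Big\|\le2\Big\|\sum\mathbb E\psi_\alpha\psi_\alpha^*\Big\|+C\log d\ \mathbb E\max_\alpha\|\psi_\alpha\|^2.\tag{A.2}$$
This follows as in Rudelson (1999): symmetrize, and apply the matrix Khintchine inequality on the joint range, which has dimension at most $d$.

Apply (A.2), given $(y_\beta)$, to the transposed block rows of $E'$. Their squared norms are at most $M\sum_\beta\|e(x_\alpha,y_\beta)\|_F$. Given $x_\alpha$, the summands are independent, lie in $[0,M]$ and have mean at most $Q$. An exponential moment bound therefore shows that the maximum in (A.2) has mean at most $M(2mQ+M\log m)$.

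The first term of (A.2) equals $2m\|\sum_\beta\chi_\beta\chi_\beta^*\|$, where $\chi_\beta w=e(\cdot,y_\beta)w$. We have $\mathbb E\chi_\beta\chi_\beta^*=T_eT_e^*$ and $\|\chi_\beta\|^2\le MQ$. A second application of (A.2) gives
$$\mathbb E\|E'\|_2^2\le4m^2\|T_e\|^2+C(\log d)^2(mMQ+M^2)=o(d^2).\qquad∎$$

### A.4 Proof of Theorem 3.3

By Chebyshev's inequality, w.h.p. all $O(n^2b^2)$ second moments of the entries of $(U,V)$, averaged over the $m$ blocks, are within $d^{-1/3}$ of their means. Hence, in spectral norm and uniformly over $\|W\|_2\le1$,
$$\frac{U^TU}d=I+o(1),\qquad\frac{U^TV}d=FI+o(1),\qquad\frac{V^T(I_m\otimes W)V}d=\frac{\langle W,\Gamma\rangle}bI+o(1).\tag{A.3}$$

The matrix $S-aUU^T/n$ has nuclear norm $O(d)$. Outside the diagonal blocks its entries are at most $t+C\varphi^2$ in modulus, by Lemma 2.1(b). The matrix $G'$ constructed in Lemma A.1 vanishes on the diagonal blocks. Pairing with it and using (A.3), we obtain
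$$\langle G,S\rangle/d\ge a^2-aF^2-\kappa t/\varphi-o_P(1).\tag{A.4}$$

Let $P$ project onto the $n$-dimensional range of $V$, let $P^\perp=I-P$, and put $Y=I_m\otimes Z-G$. Since $(I_m\otimes Z)V=aFU-V$, (A.3) gives $\|YP\|_2=o(1)$.

Also $Y\succeq I/50-aUU^T/d$, so $Y$ has at most $n$ eigenvalues below $1/50$. The matrix $P^\perp YP^\perp=Y+o(1)$ already has $n$ zero eigenvalues on the range of $P$. Weyl's inequality therefore gives
$$Y\succeq P^\perp/50-o(1)I.$$
Pair this with $S$, and use (A.4) and $\langle Z,\Gamma\rangle/b=aF^2-1$. With $p=\operatorname{tr}(P^\perp S)/d$, we get
$$p/50\le\kappa(t/\varphi-\kappa)+\langle Z,\overline S-\Gamma\rangle/b+o_P(1).\tag{A.5}$$

Finally, take a symmetric $W$ with $\|W\|_2\le1$, and put $W'=I_m\otimes W-b^{-1}\langle W,\Gamma\rangle I$. Then $\|W'\|_2\le2$, and $\|PW'P\|_2=o(1)$ by (A.3). Write $W'-PW'P=P^\perp W'+PW'P^\perp$. Cauchy–Schwarz and $\operatorname{tr}S=(1+o(1))d$ give
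$$\langle W,\overline S-\Gamma\rangle/b=\langle W',S\rangle/d+o(1)\le4\sqrt p+o(1).$$
Maximizing over $W$ and using (A.5) proves (3.1). ∎

## Appendix B: Proofs for Section 4

### B.1 Proof of Lemma 4.1

Take $\rho$ small enough that all off-diagonal entries of $K$ are at most $1/24$. Then $K$ is regular. Its graph consists of the hexagon and the edges $\{1,7\}$ and $\{8,9\}$. Adjacent labels differ in one element. This gives the degrees and the coefficient sizes.

Let $j=(\ell,x)$ and $k=(\ell'',z)\ne j$ lie in one block. The neighbors of $j$ in a layer $\ell'\ne\ell''$ contribute
$$|K_{\ell''\ell'}|\,\sqrt s\,\big(|H_{D_{\ell''}\triangle D_{\ell'}}|\,|H_{D_{\ell'}\triangle D_\ell}|\big)_{zx}$$
to $\sum_{i\in I_j\setminus\{k\}}|\Sigma_{ki}|$, where the bars denote entrywise moduli. Layer $\ell''$ contributes nothing. The matrix product has Kronecker factors $I$, $|H|$ or $|H|^2$, all with entries at most one.

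If $D_{\ell''}\ne D_\ell$, one factor is $|H|$, whose entries are at most $s^{-1/2}$. Otherwise $K_{\ell''\ell'}\neq0$ forces $\ell''=\ell$, so $z\ne x$, and the off-diagonal entries of $|H|^2$ are at most $2s^{-1/2}$.

At most three layers contribute, so the sum is at most $1/4$. Thus $\|\Sigma_{I_jI_j}-I\|_\infty\le1/4$ and $\|\Sigma_{J_jI_j}\|_\infty\le1/4$, and the three bounds follow. ∎

### B.2 Proof of Theorem 4.2

Assumption 1 holds in the stated range. The nonzero entries of each block of $[K]$ have equal modulus. So the Spearman matrix of $[K]$ is a lift $[R]$, where uniformly in $s$,
$$R_{\ell\ell'}=K_{\ell\ell'}/a+O(|K_{\ell\ell'}|^3)\qquad(\ell\ne\ell').$$
On the hexagon, $|D_\ell\triangle D_{\ell'}|$ is the cycle distance. Hence the hexagon part $R^\circ$ is a symmetric circulant.

*The target.* Let $A_2=A^2-2I$, so that $K^\circ=I+\rho A+\rho^2A_2+O(\rho^3)$. For $y\in[0,\rho]$, take $L^\circ\propto(I-yA)^{-1}$, positive definite and scaled so that $\Gamma^\circ=L^\circ R^\circ L^\circ$ has unit diagonal. Expanding,
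$$\Gamma^\circ=I+\Big(\frac\rho a+2y\Big)A+\Big(\frac{\rho^2}a+\frac{2y\rho}a+3y^2\Big)A_2+O(\rho^3).$$
Put $\epsilon_0=1-1/a$. By the intermediate value theorem, some $y=\epsilon_0\rho/2+O(\rho^3)$ gives $\Gamma^\circ_{12}=K_{12}$ exactly. For this $y$,
$$\Gamma^\circ_{13}=K_{13}-\epsilon_0^2\rho^2/4+O(\rho^3).$$
With $F=(L^\circ R^\circ)_{11}$, we also have $Z^\circ=aF(L^\circ)^{-1}-I=(a-1)I+O(\rho)$. Let $\sigma=\epsilon_0^2\rho^2/16$. For small $\rho$, we have $Z^\circ\succeq I/50$ and $\Gamma^\circ_{13}\le K_{13}-2\sigma$.

*The optimal value.* Let $\Gamma$ be $K$ with its hexagon part replaced by $\Gamma^\circ$. The lifts $[\Gamma]$ and $[K]$ differ only between layers at distance two or three, by at most $C\rho^2/s$ per entry. Since $\varphi\ge\sqrt2/s$, we can fix $\rho$ small enough that this is at most $\varphi/50$ and $\Gamma$ is regular.

Take $L=\Gamma^{1/2}R^{-1/2}$. The matrices $\Gamma$ and $R$ are within $C\gamma$ of $\Gamma^\circ\oplus I_3$ and $R^\circ\oplus I_3$. The square root is Lipschitz on regular matrices, and circulants commute. So $LR=\Gamma^{1/2}R^{1/2}$ is within $C\gamma$ of $L^\circ R^\circ\oplus I_3$. Theorem 3.2 gives, w.h.p.,
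$$t^*\le(\kappa(F)+C\gamma)\varphi.$$

*Near-minimizers.* Let $S\succeq0$ satisfy $\|S-\widehat S\|_{\max}\le t^*+\gamma\varphi$. Apply Theorem 3.3 with $[L^\circ]$ to its principal submatrix on the hexagon layers. Passing to dimension $2d/3$ changes $\varphi$ by a factor $1+o(1)$.

The rows of $[Z^\circ]$ have $\ell_1$-norm $O(\sqrt s)$, and $[\Gamma^\circ]=[K^\circ]$ on its support. So the inner product term in (3.1) is $O(\sqrt s\,\varphi)=o(1)$. It follows that $|\vartheta(S)-\Gamma^\circ_{13}|\le C\sqrt\gamma$. Fix $\gamma$ so that this is at most $\sigma/2$.

*Smoothed minimizers.* With $N$ from Lemma 3.1, put $\delta=2\operatorname{tr}N=O(\varphi)$ and $S=(1-\delta)(\widetilde S-N)+\delta\Sigma$. Then $S\succeq0$ and $\|S-\widehat S\|_{\max}\le t^*+C\varphi^2$. Moreover $|\vartheta(S)-\vartheta(\widetilde S)|\le C\|S-\widetilde S\|_*/d=O(\varphi)$. The previous step completes the proof. ∎

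### B.3 Proof of Theorem 4.3(iii)

We prove a deterministic statement. Let $S\succeq0$, put $\varepsilon=\|S-\Sigma\|_{\max}$, and suppose $h\varepsilon^2\le\omega^2$. If (2.2) yields the true graph for some $\lambda$, then
$$|\vartheta(S)-K_{13}|\le C\sqrt\omega/\gamma.\tag{B.1}$$
Fix $\omega$ so that the right side is below $\sigma$. For large $C_0$, Lemmas 2.1(a) and 3.1 show that w.h.p. every $\widetilde S$ satisfies the hypothesis on $\varepsilon$. Then (B.1) contradicts Theorem 4.2, which proves (iii).

*The penalty is small.* Since $s\le h$, we have $\sqrt s\,\varepsilon\le\omega$. The off-diagonal entries of $S$ in rows of layers 8 and 9 are thus at most $2\omega/\sqrt s$ in modulus. Some node there has $\widehat I_j\neq\emptyset$, which forces $\lambda\le4\omega/\sqrt s$.

*The fits in layer 7 are accurate on average.* Write $S_{kl}=\langle g_k,g_l\rangle$ and $\|v\|_S^2=v^TSv$. For $j=(7,x)$, the vector $\beta^j$ is $\gamma H_{\{1\}}e_x$, placed on layer 1. Put $\eta_j=g_j-\sum_i\beta^j_ig_i$ and $\Delta^j=\widehat\beta^j-\beta^j$.

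Fix a block and the last two coordinates of $x$. This selects sets $\mathcal I$ and $\mathcal J$ of $h$ nodes in layers 1 and 7. For $j\in\mathcal J$, we have $\widehat I_j\subseteq I_j\subseteq\mathcal I$. Let $\Pi$ project onto the span of $\{g_i:i\in\mathcal I\}$. Comparing the objective at $\widehat\beta^j$ and $\beta^j$ gives $\|\Delta^j\|_S^2\le2\|\Delta^j\|_S\|\Pi\eta_j\|+\lambda\|\beta^j\|_1$. Hence
$$\|\Delta^j\|_S^2\le4\|\Pi\eta_j\|^2+8\omega.$$

The Gram matrix of $(g_i)_{i\in\mathcal I}$ and $(\eta_j)_{j\in\mathcal J}$ is within $\chi=8h\varepsilon$ of $I\oplus(1-\gamma^2)I$ in Frobenius norm. Split $\Pi=\Pi_1+\Pi_2$ according to whether the corresponding eigenvalue of $S_{\mathcal{II}}$ is at least $1/2$.

The off-diagonal Gram block gives $\sum_{j\in\mathcal J}\|\Pi_1\eta_j\|^2\le2\chi^2$. The projection $\Pi_2$ has rank $k\le4\chi^2$. Bounding the top $k$ eigenvalues of the Gram matrix of the $\eta_j$ gives $\sum_{j\in\mathcal J}\|\Pi_2\eta_j\|^2\le k+\sqrt k\,\chi\le6\chi^2$. Since $\chi^2/h\le64\omega^2$, the average of $\|\Delta^j\|_S^2$ over layer 7 is at most $C\omega$.

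*Testing against layer 3.* For $j=(7,x)$, let $w_j$ be $H_{\{2\}}e_x$, placed on layer 3 of the same block. Then
$$w_j^TS(e_j-\beta^j)=w_j^TS(e_j-\widehat\beta^j)+w_j^TS\Delta^j.$$
By the lasso optimality conditions, the first term has modulus at most $\sqrt s\,\lambda/2\le2\omega$. The $w_j$ form an orthonormal basis on layer 3, so $\|w_j\|_S^2$ averages to at most $1+\varepsilon$. By Cauchy–Schwarz, the second term averages to $O(\sqrt\omega)$.

On the other hand, $w_j^T\Sigma(e_j-\beta^j)=0$ and $|w_j^T(S-\Sigma)e_j|\le\omega$. So the left side averages to $-\gamma(\vartheta(S)-K_{13})+O(\omega)$. This proves (B.1). ∎

### B.4 Proof of Theorem 4.3(i), (ii) and (iv)

We use the primal-dual witness method of Wainwright (2009). Fix $j$ and drop it from the notation. Let $z=\operatorname{sign}(\beta_I)$ and $\lambda'=\lambda_0/2$, so that $|\beta_i|\ge4\lambda'$ on $I$.

It suffices to have $S_{II}\succ0$ and a vector $\widehat\beta$ supported on $I$, with signs $z$, such that
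$$(S(e_j-\widehat\beta))_I=\lambda'z,\qquad\|(S(e_j-\widehat\beta))_J\|_\infty<\lambda'.\tag{B.2}$$
Such a vector is a strict local minimizer. It is the unique minimizer if $S\succeq0$.

*Parts (ii) and (iv).* Put $E=S-\Sigma$, $\bar\beta=\beta-\lambda'\Sigma_{II}^{-1}z$, $v=e_j-\bar\beta$ and $\eta=\|Ev\|_\infty$. Then $\|v\|_2\le C$ and $\|v\|_1\le C\sqrt s$. Suppose that
$$\|E_{II}\|_2\le1/4,\qquad\eta\,(1+6s\|E\|_{\max})\le\lambda'/4.\tag{B.3}$$
Let $\Delta=S_{II}^{-1}(Ev)_I$ and $\widehat\beta=\bar\beta+\Delta$, which satisfies the equality in (B.2). We have $\|\Delta\|_1\le6s\eta$. So $u=E(v-\Delta)$ satisfies $\|u\|_\infty\le\lambda'/4$, and $\Sigma_{II}\Delta=u_I$.

By Lemma 4.1, $\|\widehat\beta-\beta\|_\infty\le5\lambda'/3$, so the signs are correct. Also
$$\|(S(e_j-\widehat\beta))_J\|_\infty=\|\Sigma_{JI}\Sigma_{II}^{-1}(\lambda'z-u_I)+u_J\|_\infty\le2\lambda'/3.$$

For $S=\widetilde S$, we have $\|E\|_{\max}\le C\varphi$. Hence $\eta\le C\sqrt s\,\varphi$ and $\|E_{II}\|_2\le Cs\varphi$, so (B.3) holds when $n\ge C_0s^2\log d$.

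For $S=\widehat S$, Taylor's formula gives $E_{kl}=\frac\pi2\cos(\frac\pi2\tau_{kl})(\widehat\tau-\tau)_{kl}+O(\varphi^2)$. Lemma 2.1(c) and (d) then give $\eta\le C\varphi$ and $\|E_{II}\|_2\le C\sqrt s\,\varphi$ for all $j$, w.h.p. So (B.3) holds when $n\ge C_0s^{3/2}\log d$.

*Part (i).* Let $\mathbf X$ be the $n\times d$ Gaussian data matrix and $S=\mathbf X^T\mathbf X/n$. Let $w_k$ be the population residual of $\mathbf X_k$ on $\mathbf X_I$. The equality in (B.2) defines
$$\widehat\beta=\beta+S_{II}^{-1}(\mathbf X_I^Tw_j/n-\lambda'z).$$
For fixed $u\ne0$, the ratio $n\,u^T\Sigma_{II}^{-1}u/u^TS_{II}^{-1}u$ has law $\chi^2_{n-|I|+1}$. Apply this to $u=e_i$ and $u=e_i\pm z/\sqrt{|I|}$, and polarize. W.h.p., for all $j$, the diagonal of $S_{II}^{-1}$ is at most 2 and
$$\|S_{II}^{-1}z\|_\infty\le\tfrac43+C\sqrt s\,\varphi\le2.$$
Since $w_j$ is Gaussian and independent of $\mathbf X_I$, we get $\|\widehat\beta-\beta\|_\infty\le2\lambda'+C\varphi$. So the signs are correct, and $\widehat\beta$ minimizes (2.2) among vectors supported on $I$. In particular, $r=\mathbf X_j-\mathbf X_I\widehat\beta$ has $\|r\|_2^2/n\le S_{jj}\le2$.

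For $k\in J$, the Markov property makes $w_k$ independent of $(\mathbf X_I,\mathbf X_j)$. Therefore, w.h.p. for all $j$ and $k$,
$$|(S(e_j-\widehat\beta))_k|=|\lambda'\Sigma_{kI}\Sigma_{II}^{-1}z+w_k^Tr/n|\le\lambda'/3+C\varphi<\lambda'$$
when $n\ge C_0s\log d$. ∎
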